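# An extragradient algorithm for quasi-equilibrium problems in Hilbert spaces whose constraint sets need not intersect

Claude

*Autonomous unpublished manuscript*

**Abstract**

Convergence theorems for extragradient methods for quasi-equilibrium problems usually require one point that solves all the equilibrium problems obtained by freezing the constraint set. We replace this by the requirement that each frozen problem has its own solution in some fixed, unknown ball. For a pseudomonotone bifunction with a weak closedness property and uniformly continuous subgradients, and an M-continuous constraint mapping, our algorithm generates a bounded sequence whose weak cluster points are solutions. In this setting the new requirement is automatic when the constraint mapping has bounded range. If a common solution exists and the bifunction is strictly monotone, convergence is strong. The algorithm fits a polynomial model to its extragradient cuts, and models of degree two or more need a finite-dimensional fixed point search. For Lipschitz subgradients, a polynomial selection of dual solutions within prescribed bounds gives an $O(\varepsilon^{-2})$ iteration bound without monotonicity. We also show that no deterministic method with pointwise access to the constraint mapping achieves strong convergence under our general assumptions, or convergence under solvability alone.

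**Keywords:** Quasi-equilibrium problem, quasi-variational inequality, pseudomonotone, extragradient method, shrinking projection, Mosco continuity

## 1 Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $\mathcal H$, the mapping $T:C\to2^C$ has nonempty closed convex values, and $f:C\times C\to\mathbb R$ vanishes on the diagonal. We study the quasi-equilibrium problem

$$\text{(QEP)}\qquad\text{Find }p\in T(p)\text{ with }f(p,y)\ge0\text{ for every }y\in T(p),$$

and denote its solution set by $Sol(QEP)$. Three special cases are worth keeping in mind.

- The choice $f(x,y)=\langle F(x),y-x\rangle$ gives a quasi-variational inequality.
- A constant mapping $T$ gives an equilibrium problem.
- The choice $f=0$ gives the fixed point problem for $T$.

Freezing the constraint at $x\in C$ produces an equilibrium problem with solution set

$$S(x):=\{q\in T(x)\mid f(q,y)\ge0\ \ \forall y\in T(x)\}.$$

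The projection, extragradient and proximal methods of [2–4] are analysed under the condition

$$S^*:=\bigcap_{x\in C}S(x)\neq\emptyset.\tag{1}$$

Monotonicity was removed by Van, Strodiot, Nguyen and Vuong [5] in finite dimensions, and by Djafari Rouhani and Mohebbi [6], who obtain strong convergence in Banach spaces. Both works still rely on a single point, a solution of a dual problem, that lies in all the half-spaces they construct. Thang and Le [1] relaxed (1) to

$$T^*:=\bigcap_{x\in X}S(x)\neq\emptyset,\tag{2}$$

where $X$ is the set of points visited by the algorithm. Their main result [1, Theorem 15] treats an M-continuous $T$ and a pseudomonotone, jointly weakly upper semicontinuous $f$ with Lipschitz diagonal subdifferential. Under (2), the weak cluster points of their iterates are solutions, and the iterates converge weakly if $f$ is also strictly monotone.

Condition (2) fails as soon as two visited constraint sets are disjoint, which happens even in a test problem of [1] (Example 9). Methods that avoid a common point are of other kinds. Contraction methods [7] need strong monotonicity and a slowly varying $T$. The augmented Lagrangian method of [8] needs a functional description of $T$ and solves a variational inequality in the original space at each step. Simplicial methods [9] work on compact sets in finite dimensions.

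Our aim is an extragradient method that converges when (2) is weakened to

$$\rho:=\sup_{x\in X}\operatorname{dist}(0,S(x))<+\infty.\tag{3}$$

The solution of the frozen problem may now depend on $x$, and $\rho$ need not be known. Under assumptions on $f$ and $T$ that are implied by those of [1, Theorem 15], Theorem 13 gives the following.

- Under (3), the output sequence is bounded and all its weak cluster points solve (QEP). No intersection condition remains when $T(C)$ is bounded (Corollary 14).
- Under (2) and strict monotonicity, the whole sequence converges strongly.

Theorem 16 drops monotonicity and weak continuity when the dual solutions of the frozen problems admit a polynomial selection within bounds set by the parameters. For Lipschitz subgradients it gives $O(\varepsilon^{-2})$ iterations. A common dual solution is the case of degree zero.

This generality has a cost. The algorithm stores its cuts and fits a polynomial to them by convex quadratic programming. In degrees zero and one, the remaining work consists of projections and subgradients. In higher degrees it includes a finite-dimensional Brouwer problem for the model, which involves neither $f$ nor $T$ but may be expensive. Some such cost is unavoidable: Theorem 13 covers Brouwer's problem on a cube, which can require exponentially many function evaluations [10].

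Several ingredients are borrowed. The cuts use the projection–contraction direction of [1, 11], and keeping all cuts is the shrinking projection idea [5, 12]. Querying a fixed point of a learned map comes from $\Phi$-regret minimization [13] and defensive forecasting [14]. It was applied in [15] to a relaxation of variational inequalities with a fixed constraint set. Step 2 below adapts the semi-separation of [16] and the averaging argument of [17]. Models of solution maps of parametric variational inequalities are trained with extragradient cuts in [18], and our use of partitions of unity follows Cellina [19]. The main new step is Lemma 12: slightly relaxed extragradient cuts can be satisfied by one polynomial even when no point satisfies them.

Section 2 collects the tools. Section 3 presents the algorithm and its convergence theorems. Section 4 gives worst-case examples showing the limits of any further improvement.

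## 2 Preliminaries

After a translation we assume $0\in C$. We write $B_R$ for the closed ball of radius $R$ about $0$, and put $C_R:=C\cap B_R$ and $T_R(x):=T(x)\cap B_R$. The symbols $P_K$, $N_K$ and $d^H$ denote the projection, the normal cone and the Hausdorff distance. The distance to the empty set is $+\infty$. Finally,

$$\partial_2f(x,x):=\{\xi\in\mathcal H\mid\langle\xi,z-x\rangle\le f(x,z)\ \ \forall z\in C\}.$$

**Definition 1** (See [1, 8]). *The mapping $T$ is M-continuous if the following hold whenever $x^n\rightharpoonup x$ in $C$:*

*(C1) if $y^n\in T(x^n)$ and $y^n\rightharpoonup y$, then $y\in T(x)$;*

*(C2) each $y\in T(x)$ is the strong limit of some $y^n\in T(x^n)$.*

**Definition 2** *The bifunction $f$ is pseudomonotone if $f(x,y)\ge0$ implies $f(y,x)\le0$. It is monotone, strictly monotone, or strongly monotone with modulus $\gamma>0$ if, for $x\ne y$, the sum $f(x,y)+f(y,x)$ is respectively $\le0$, $<0$, or $\le-\gamma\|x-y\|^2$.*

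**Lemma 3** (See [20]). *Let $K$ be nonempty, closed and convex.*

*(i) $P_K$ is nonexpansive, and $y=P_K(a)$ if and only if $y\in K$ and $a-y\in N_K(y)$.*

*(ii) If $K$ meets the interior of $B_R$ and $y\in K\cap B_R$, then each element of $N_{K\cap B_R}(y)$ has the form $n+\mu y$, where $n\in N_K(y)$, $\mu\ge0$, and $\mu=0$ unless $\|y\|=R$.*

**Lemma 4** (Fan [21]). *Let $K\subset\mathcal H$ be nonempty and let $E(y)$, $y\in K$, be weakly compact sets. If $\operatorname{conv}\{y_1,\dots,y_n\}\subset\bigcup_iE(y_i)$ for all $y_1,\dots,y_n\in K$, then $\bigcap_{y\in K}E(y)\ne\emptyset$.*

We next describe the models. Given $R>0$ and an integer $m\ge0$, put

$$\varphi_m(x):=\Big(\big(x/(\sqrt2R)\big)^{\otimes l}\Big)_{l=0}^m\in\mathcal F_m:=\bigoplus_{l=0}^m\mathcal H^{\otimes l},\qquad\mathcal H^{\otimes0}=\mathbb R.$$

Then

$$\kappa_m(x,x'):=\langle\varphi_m(x),\varphi_m(x')\rangle=\sum_{l=0}^m\Big(\frac{\langle x,x'\rangle}{2R^2}\Big)^l.$$

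Let $\mathcal P_m$ be the Hilbert space of Hilbert–Schmidt operators $A:\mathcal F_m\to\mathcal H$. Each $A$ defines a polynomial map $A[x]:=A\varphi_m(x)$. Extension by zero embeds $\mathcal P_m$ in $\mathcal P_{m+1}$ and changes neither the norm nor the map. A constant $c$ has norm $\|c\|$, and an affine map $c+Ex$ has norm $(\|c\|^2+2R^2\|E\|_{HS}^2)^{1/2}$. Since $\kappa_m(x,x)\le2$ on $B_R$,

$$\|A[x]\|\le\sqrt2\,\|A\|\qquad\forall x\in B_R.\tag{4}$$

**Lemma 5** *Let $Y\subset B_R$ be weakly compact, let $\psi_1,\dots,\psi_N:Y\to\mathbb R$ be weakly continuous, and let $q_1,\dots,q_N\in\mathcal H$. Then $\sum_l\psi_l(\cdot)q_l$ is a uniform limit on $Y$ of maps $A[\cdot]$ with $A\in\bigcup_m\mathcal P_m$.*

*Proof.* By the Stone–Weierstrass theorem, each $\psi_l$ is a uniform limit of linear combinations of products $\langle a_1,x\rangle\cdots\langle a_r,x\rangle$, $r\ge0$. Such a product equals $\langle a_1\otimes\dots\otimes a_r,x^{\otimes r}\rangle$. Multiplied by $q_l$, it is therefore given by an element of $\mathcal P_r$ of rank at most one. □

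## 3 A projection algorithm for quasi-equilibrium problems

We use the following assumptions.

$(A_1)$ If $y^n\rightharpoonup y$ in $C$, $z\in C$ and $\liminf_nf(y^n,z)\ge0$, then $f(z,y)\le0$.

$(A_2)$ There are nonempty bounded closed convex sets $G(x)\subset\partial_2f(x,x)$, $x\in C$, such that $G$ is uniformly continuous for $d^H$ on bounded subsets of $C$.

$(A_3)$ $T$ is M-continuous.

$(A_3')$ Conditions (C1) and (C2) hold whenever $x^n\to x$ strongly.

Applying uniform continuity along segments issuing from $0$ shows that $G$ is bounded on $C_R$. We denote a positive bound by $\Gamma_R$.

**Remark 6** (i) Constant sequences show that $(A_1)$ implies pseudomonotonicity. Conversely, $(A_1)$ holds if $f$ is pseudomonotone and each $f(\cdot,z)$ is sequentially weakly upper semicontinuous, hence under the assumptions of [1]. It also holds if $f$ is monotone and each $f(z,\cdot)$ is weakly lower semicontinuous. Thus $\langle x,y-x\rangle$ on $\ell^2$ is allowed, although it is not jointly weakly upper semicontinuous.

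(ii) In [1], $f(x,\cdot)$ is convex and subdifferentiable, and $\partial_2f(x,x)$ is Lipschitz for $d^H$. This implies $(A_2)$ even if the subdifferentials are unbounded. Indeed, their recession cones $N_C(x)$ must then coincide, so every normal vector is orthogonal to $C$. Hence $a=P_C(a)$ for each $a$ in the closed span of $C$, and $C$ is a subspace. We may take $G(x)=P_C(\partial_2f(x,x))$, the subdifferential of the continuous convex function $f(x,\cdot)$ on $C$. Allowing a subset $G(x)$ also covers the gradients used in the examples of [1].

A *cut* is a quadruple $(x_i,e_i,b_i,\delta_i)$ with $\|e_i\|=1$. It imposes on a model $A$ the linear constraint

$$\langle e_i,A[x_i]-b_i\rangle\le\delta_i/2.\tag{5}$$

---

**Algorithm 1** An algorithm with polynomial models for (QEP)

Choose $R_0>0$ and $1\le\beta_0\le\beta_1\le\cdots$ with $\beta_m\to+\infty$. Put $\varepsilon_j:=2^{-j}$. Start with $R=R_0$, $\lambda=1$, $m=j=0$ and no cuts. To *restart* means to double $R$, set $m=0$, delete all cuts and end the iteration.

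Each iteration sets $\delta:=\lambda\varepsilon_j/9$ and proceeds as follows.

**Step 1.** Let $A$ be the element of least norm in $\mathcal P_m$ that satisfies (5) for all stored cuts. If there is none, or if $\|A\|>\beta_mR$, increase $m$ by one and end the iteration.

**Step 2.** Find a *trial point* $x\in C_R$ such that

$$\|A[x]-x\|\le2\delta\qquad\text{or}\qquad\operatorname{dist}(A[x],C_R)\ge\delta.$$

**Step 3.** If $\operatorname{dist}(A[x],C_R)\ge\delta$, put $b=P_{C_R}(A[x])$ and $e=(A[x]-b)/\|A[x]-b\|$, store $(x,e,b,\delta)$ and end the iteration.

**Step 4.** If $\operatorname{dist}(0,T(x))>R/2$, restart. Otherwise take $u\in G(x)$ and compute

$$y=P_{T_R(x)}(x-\lambda u),\qquad w=P_{T(x)}(x-\lambda u),\qquad v=P_{G(y)}(u),$$

$$d=x-y-\lambda(u-v),\qquad s=\max\{\|x-y\|,\lambda\varepsilon_j\}.$$

**Step 5.** Perform only the first applicable action.

(a) If $\lambda\|u-v\|>s/2$, halve $\lambda$.

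(b) If $\|w-y\|>5s$, restart.

(c) If $\|x-y\|\le\lambda\varepsilon_j$, **output** $z^j:=x$ and increase $j$ by one.

(d) Store the cut $(x,d/\|d\|,y,\delta)$.

---

**Remark 7** (i) The model in Step 1 lies in the span of the rank-one operators $e_i\otimes\varphi_m(x_i)$, so $A[x]=\sum_i\alpha_i\kappa_m(x,x_i)e_i$. Step 1 is thus a convex quadratic program with one variable per cut and Gram matrix $(\kappa_m(x_i,x_l)\langle e_i,e_l\rangle)_{i,l}$. No basis of $\mathcal H$ is used.

(ii) For $m=0$, the projection of the constant $A$ onto $C_R$ is a trial point. For $m=1$, put $N=\lceil R/\delta\rceil$, $a^0=0$ and $a^{l+1}=P_{C_R}(A[a^l])$. If $\|A[a^l]-a^{l+1}\|\ge\delta$ for some $l<N$, take $x=a^l$. Otherwise take $x=\frac1N\sum_{l<N}a^l$. As $A[\cdot]$ is affine,

$$\|A[x]-x\|=\frac1N\Big\|\sum_{l<N}(A[a^l]-a^{l+1})+a^N\Big\|\le\delta+\frac RN\le2\delta.$$

(iii) For any $m$, let $V$ be the span of the stored $e_i$. By (i) and (4), $a\mapsto A[P_{C_R}(a)]$ is a continuous self-map of a ball in the finite-dimensional space $V$. By Brouwer's theorem, a finite search (on successively finer grids, or as in [9]) finds $a$ with $\|a-A[P_{C_R}(a)]\|\le\delta/2$. Put $x=P_{C_R}(a)$. If $\|A[x]-x\|>2\delta$, then $\operatorname{dist}(a,C_R)=\|a-x\|>3\delta/2$, and so $\operatorname{dist}(A[x],C_R)>\delta$. Hence Step 2 can always be carried out.

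From now on, $X$ in (2) and (3) is the set of trial points of Algorithm 1. We call $x\in C$ an *$\varepsilon$-solution* if

$$\|x-P_{T(x)}(x-\lambda u)\|\le\lambda\varepsilon\quad\text{for some }u\in G(x),\ \lambda\in(0,1].$$

For a nonempty closed convex set $K\subset C$, define the set of *dual solutions*

$$M(K):=\{q\in K\mid\langle v,y-q\rangle\ge0\ \ \forall y\in K,\ v\in G(y)\},$$

and abbreviate $M(x):=M(T(x))$.

**Lemma 8** *Let $(A_2)$ hold.*

*(i) If $q\in K$ and $f(y,q)\le0$ for all $y\in K$, then $q\in M(K)$.*

*(ii) If $q\in M(K)$, then $f(q,y)\ge\langle\xi,y-q\rangle\ge0$ for all $y\in K$ and $\xi\in G(q)$.*

*(iii) If $f$ is pseudomonotone, then $M(x)=S(x)$ for all $x\in C$, and $M(K)\ne\emptyset$ whenever $K$ is bounded.*

*Proof.* Part (i) follows from $\langle v,q-y\rangle\le f(y,q)$.

For (ii), let $v_t$ be the projection of $\xi$ onto $G(q+t(y-q))$, $0<t\le1$. Then $\langle v_t,y-q\rangle\ge0$, and $v_t\to\xi$ as $t\to0$.

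The equality in (iii) follows from (i) and (ii). For bounded $K$, the sets

$$E(y)=\{q\in K\mid\langle v,y-q\rangle\ge0\ \ \forall v\in G(y)\}$$

are weakly compact. Let $q\in\operatorname{conv}\{y_1,\dots,y_n\}$ and $\xi\in G(q)$. For some $i$ we have $f(q,y_i)\ge\langle\xi,y_i-q\rangle\ge0$. Then $f(y_i,q)\le0$, so $q\in E(y_i)$. Lemma 4 completes the proof. □

In particular, under $(A_1)$ and $(A_2)$, condition (3) holds whenever $T(C)$ is bounded.

**Example 9** (i) Let $C=[-1,1]$, $T(x)=\{-x\}$ and $f(x,y)=y-x$. The only solution is $0$. Algorithm 1 of [1] gives $x^{k+1}=-x^k$, so for $x^0\ne0$ none of its cluster points is a solution. Here $(A_1)$–$(A_3)$ and (3) hold. A change of algorithm is therefore necessary in passing from (2) to (3).

(ii) Experiment 2 of [1] has $C=\mathbb R^2_+$, $f(x,y)=y_1-x_1+y_2^2-x_2^2$ and

$$T(x)=\{y\in C\mid y_1+y_2=1+x_1/(1+x_1)\}.$$

The sets $T(x)$ and $T(x')$ are disjoint if $x_1\neq x_1'$, so (2) fails on every run in which the first coordinate changes. Assumptions $(A_1)$–$(A_3)$ hold with $G(x)=\{(1,2x_2)\}$, and (3) holds with $\rho\le2$.

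The convergence proof rests on three lemmas.

**Lemma 10** *Let $(A_2)$ hold, and consider an iteration with model $A$ and trial point $x$.*

*(i) If it stores $(x,e,b,\delta)$, then $\langle e,A[x]-b\rangle\ge\delta$, while $\langle e,q-b\rangle\le0$ for all $q\in M(x)\cap B_R$. In Step 5(d) we also have $\|d\|\ge\delta$.*

*(ii) If it restarts, then $M(x)\cap B_{R/2}=\emptyset$.*

*(iii) If it outputs $z^j$, then $z^j$ is a $6\varepsilon_j$-solution and $\|A[z^j]-z^j\|\le\varepsilon_j$.*

*Proof.* Once Step 5 is reached, we have $\|A[x]-x\|\le2\delta$ and

$$d=n+\lambda v,\qquad n:=x-\lambda u-y\in N_{T_R(x)}(y).\tag{6}$$

If action (a) does not apply, then also

$$\|d-(x-y)\|\le s/2,\qquad\|d\|\le3s/2.\tag{7}$$

(i) For Step 3 this follows from Lemma 3(i), since $M(x)\cap B_R\subset C_R$. In Step 5(d) we have $s=\|x-y\|>9\delta$. By (7), $\|d\|\ge s/2\ge\delta$ and $\langle d,x-y\rangle\ge s^2/2$. Therefore

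$$\langle e,A[x]-y\rangle\ge\langle e,x-y\rangle-2\delta\ge s/3-2\delta>\delta.$$

For $q\in M(x)\cap B_R$, both $\langle n,q-y\rangle$ and $\langle v,q-y\rangle$ are nonpositive. Hence $\langle e,q-y\rangle\le0$ by (6).

(ii) Suppose $q\in M(x)\cap B_{R/2}$. Then Step 4 does not restart. Assume that action (a) does not apply. By Lemma 3(ii), $n=n'+\mu y$ with $n'\in N_{T(x)}(y)$, and we have $\langle n'+\lambda v,y-q\rangle\ge0$. If $\mu>0$, then $\|y\|=R$, and (6), (7) give

$$\frac{\mu R^2}2\le\mu\langle y,y-q\rangle\le\langle d,y-q\rangle\le\frac{3s}2\cdot\frac{3R}2.$$

In all cases $\|\mu y\|\le9s/2$. Since $y=P_{T(x)}(x-\lambda u-\mu y)$, nonexpansiveness yields $\|w-y\|\le9s/2$. So action (b) does not apply.

(iii) Here $s=\lambda\varepsilon_j$ and $\|x-w\|\le\|x-y\|+\|y-w\|\le6\lambda\varepsilon_j$. Moreover $2\delta\le\varepsilon_j$. □

**Lemma 11** *Let $(A_2)$ hold and let $\bar\delta>0$. While $R$ and $m$ stay unchanged, at most $1+8\beta_m^2R^2/\bar\delta^2$ cuts with $\delta\ge\bar\delta$ are stored. If $R$ and $m$ are eventually constant, the models converge in $\mathcal P_m$.*

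*Proof.* Let $A$ and $A'$ be an earlier and a later model accepted in Step 1 with the same $R$ and $m$. The model $A$ is the projection of $0$ onto a closed convex set containing $A'$. Hence

$$\|A\|^2+\|A'-A\|^2\le\|A'\|^2\le\beta_m^2R^2.\tag{8}$$

So the norms are nondecreasing and bounded, and an infinite sequence of such models is Cauchy.

If the iteration using $A$ stores $(x,e,b,\delta)$, then Lemma 10(i) and (5) give $\langle e,A[x]-A'[x]\rangle\ge\delta/2$. By (4), $\|A'-A\|^2\ge\delta^2/8$. Summing (8) over all such cuts except the last proves the bound. □

**Lemma 12** *Let $(A_1)$–$(A_3)$ hold. Let $(x_i,e_i,b_i,\delta_i)$, $i\in I$, be a finite or countable family of cuts produced with the same radius $R$, and suppose $\delta_i\ge\bar\delta>0$ for all $i$. Then some $A^*\in\bigcup_m\mathcal P_m$ satisfies (5) for every $i\in I$.*

*Proof.* Let $I'\subset I$ index the cuts from Step 5(d), and attach the index $i$ to the quantities computed with them. For $i\in I'$ we have $b_i=y_i$, $\|n_i\|\le2R+\Gamma_R$ and $\|d_i\|\ge\bar\delta$. By (6), every $q\in\mathcal H$ satisfies

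$$\langle e_i,q-b_i\rangle\le\frac{(2R+\Gamma_R)\operatorname{dist}(q,T_R(x_i))+\max\{0,\langle v_i,q-y_i\rangle\}}{\bar\delta}.\tag{9}$$

Let $Y\subset C_R$ be the weak closure of $\{x_i\mid i\in I\}$, with the weak topology. It is compact. It is also metrizable, being bounded in a separable closed subspace. We claim that each $\bar x\in Y$ has an open neighbourhood $U$ in $Y$ and a point $q\in C_R$ such that

$$\langle e_i,q-b_i\rangle\le\bar\delta/4\qquad\text{whenever }x_i\in U.\tag{10}$$

Cuts from Step 3 satisfy (10) for every $q\in C_R$, so only $I'$ matters. Let $U_1\supset U_2\supset\cdots$ be a base of open neighbourhoods of $\bar x$, and put $I_k=\{i\in I'\mid x_i\in U_k\}$. If some $I_k$ is empty, take $U=U_k$ and $q=0$. Otherwise $x_{i_k}\rightharpoonup\bar x$ for every choice of $i_k\in I_k$. Define the decreasing sets

$$K_k:=\overline{\operatorname{conv}}\{y_i\mid i\in I_k\}\subset C_R.$$

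By Lemma 8(iii) there are $q_k\in M(K_k)$. Let $q$ be a weak cluster point of $\{q_k\}$. Then $q\in K_k$ for all $k$. We establish three properties of $q$.

*First, $q\in T(\bar x)$.* Put $c=P_{T(\bar x)}(q)$ and $h=q-c$. As $q\in K_k$, there is $i_k\in I_k$ with $\langle h,y_{i_k}\rangle\ge\langle h,q\rangle-1/k$. A weak cluster point $\bar y$ of $\{y_{i_k}\}$ lies in $T(\bar x)$ by (C1). Thus $\|h\|^2\le\langle h,\bar y-c\rangle\le0$.

*Second, $\sup_{i\in I_k}\operatorname{dist}(q,T_R(x_i))\to0$.* Take any $i_k\in I_k$. By (C2) there are $p_k\in T(x_{i_k})$ with $p_k\to q$. By Step 4 there are $c_k\in T(x_{i_k})\cap B_{R/2}$. For fixed $t\in(0,1)$, the point $(1-t)p_k+tc_k$ lies in $T_R(x_{i_k})$ for large $k$. Hence $\limsup_k\operatorname{dist}(q,T_R(x_{i_k}))\le2tR$. Let $t\to0$.

*Third, $\limsup_k\sup_{i\in I_k}\langle v_i,q-y_i\rangle\le0$.* Given $\theta>0$, Mazur's lemma provides $N$ and $q'\in\operatorname{conv}\{q_1,\dots,q_N\}$ with $\|q-q'\|\le\theta$. If $i\in I_N$, then $y_i\in K_k$ for all $k\le N$, so $\langle v_i,q_k-y_i\rangle\le0$ for these $k$. It follows that $\langle v_i,q'-y_i\rangle\le0$ and $\langle v_i,q-y_i\rangle\le\Gamma_R\theta$.

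By (9), the claim holds with $U=U_k$ for large $k$.

Now cover $Y$ by finitely many such neighbourhoods $U^1,\dots,U^N$, with associated points $q^1,\dots,q^N$. Take a subordinate continuous partition of unity $\psi_1,\dots,\psi_N$ and set $g=\sum_l\psi_l(\cdot)q^l$. By (10), $\langle e_i,g(x_i)-b_i\rangle\le\bar\delta/4$ for all $i\in I$. Lemma 5 gives $A^*$ with $\|A^*[x]-g(x)\|\le\bar\delta/4$ on $Y$, and this $A^*$ satisfies (5). □

We can now prove the main theorem.

**Theorem 13** *Assume $(A_1)$–$(A_3)$ and (3). Then Algorithm 1 outputs an infinite sequence $\{z^j\}$. Each $z^j$ is a $6\varepsilon_j$-solution with $\|z^j\|\le\max\{R_0,4\rho\}$, and every weak cluster point of $\{z^j\}$ belongs to $Sol(QEP)$. Moreover:*

*(i) If $T^*\ne\emptyset$ and $f$ is strictly monotone, or if $T^*\cap B_{R_0}\ne\emptyset$, then $m=0$ once restarts have ceased, and $\{z^j\}$ converges strongly to a solution.*

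*(ii) If $f$ is strongly monotone, then $\{z^j\}$ is relatively compact in norm and $\operatorname{dist}(z^j,Sol(QEP))\to0$.*

*Proof.* By Lemmas 8(iii) and 10(ii), a restart at radius $R$ forces $R\le2\rho$. Hence there are finitely many restarts, and the final radius, again denoted by $R$, is at most $\max\{R_0,4\rho\}$. We consider the iterations with this radius.

Suppose that there are only finitely many outputs, so that $j$ is eventually constant. Whenever action (a) applies after that,

$$d^H(G(x),G(y))\ge\|u-v\|>\varepsilon_j/2.$$

By $(A_2)$, $\|x-y\|\ge\theta$ for some $\theta>0$ independent of the iteration. Then $2\Gamma_R\lambda\ge\lambda\|u-v\|>\theta/2$. So $\lambda$ is halved only finitely often, and all values of $\delta$ are bounded below by some $\bar\delta>0$.

Lemma 12 now gives $m^*$ and $A^*\in\mathcal P_{m^*}$ satisfying every cut ever stored at the final radius. The degree therefore never exceeds the first $m\ge m^*$ with $\beta_mR\ge\|A^*\|$. From some point on, every iteration must store a cut with the same $R$ and $m$. This contradicts Lemma 11. Thus $\{z^j\}$ is infinite.

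By Lemma 10(iii), there are $u^j\in G(z^j)$ and $\lambda_j\in(0,1]$ such that $w^j:=P_{T(z^j)}(z^j-\lambda_ju^j)$ satisfies $\|z^j-w^j\|\le6\lambda_j\varepsilon_j$. Let $z^j\rightharpoonup\bar x$ along a subsequence, to which the following limits refer. Then $w^j\rightharpoonup\bar x$, so $\bar x\in T(\bar x)$ by (C1). Given $z\in T(\bar x)$, use (C2) to choose $p^j\in T(z^j)$ with $p^j\to z$. Lemma 3(i) gives

$$\langle u^j,p^j-w^j\rangle\ge-6\varepsilon_j\|p^j-w^j\|.$$

All the sequences involved are bounded, so

$$\liminf_jf(z^j,z)\ge\liminf_j\langle u^j,z-z^j\rangle\ge0\qquad\forall z\in T(\bar x).\tag{11}$$

By $(A_1)$, $f(z,\bar x)\le0$ for all $z\in T(\bar x)$. Lemma 8 yields $\bar x\in S(\bar x)$, that is, $\bar x\in Sol(QEP)$.

(i) We first find $p\in T^*\cap B_R$. This is immediate if $T^*$ meets $B_{R_0}$. Otherwise let $f$ be strictly monotone, let $p\in T^*$, and let $\bar x$ be as above. By (C1), $p\in T(\bar x)$, so $f(\bar x,p)\ge0$. For $\xi\in G(p)$, Lemma 8 gives $\langle\xi,w^j-p\rangle\ge0$, whence $f(p,\bar x)\ge\langle\xi,\bar x-p\rangle\ge0$. Strict monotonicity forces $p=\bar x\in B_R$.

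By Lemma 10(i), the constant model $p$ satisfies all cuts at the final radius, and $\|p\|\le\beta_0R$. So $m$ remains $0$. By Lemma 11 the constant models converge strongly, and by Lemma 10(iii) the sequence $\{z^j\}$ has the same limit.

(ii) Let $z^j\rightharpoonup\bar x$ along a subsequence and take $\xi\in G(\bar x)$. Then

$$\gamma\|z^j-\bar x\|^2\le-f(z^j,\bar x)-f(\bar x,z^j)\le-f(z^j,\bar x)-\langle\xi,z^j-\bar x\rangle.$$

By (11) with $z=\bar x$, the upper limit of the right-hand side is nonpositive. Thus every weakly convergent subsequence converges strongly to a solution. □

Like (2), condition (3) refers to the run of the algorithm. The following conditions involve only the data.

**Corollary 14** *Under $(A_1)$–$(A_3)$, condition (3), and hence Theorem 13, holds for every choice of parameters in each of these cases:*

*(i) $S^*\ne\emptyset$;*

*(ii) $T(C)$ is bounded;*

*(iii) $f$ is strongly monotone and all the sets $T(x)$ meet one ball $B_r$.*

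*Proof.* Case (i) is clear, and (ii) follows from Lemma 8(iii). In case (iii), fix $R>r+\Gamma_r/\gamma$. For $x\in C$, take $z\in T(x)\cap B_r$ and $q\in M(T_R(x))$. Since $f(q,z)\ge0$,

$$\gamma\|q-z\|^2\le-f(z,q)\le\Gamma_r\|q-z\|.$$

Hence $\|q\|<R$. By convexity, the inequality $\langle\xi,y-q\rangle\ge0$ of Lemma 8(ii) extends from $y\in T_R(x)$ to $y\in T(x)$. So $q\in S(x)$ and $\rho\le R$. □

**Remark 15** Case (iii) imposes no relation between the modulus $\gamma$ and the variation of $T$, unlike [7]. When $T^*\cap B_{R_0}\neq\emptyset$, Algorithm 1 reduces to a shrinking projection method, and its strong convergence is of the kind known from [5, 6]. The main novelty of Theorem 13 is the case $T^*=\emptyset$.

Monotonicity and weak continuity can be dropped when a polynomial selection of dual solutions exists. The algorithm does not need to know this selection.

**Theorem 16** *Assume $(A_2)$ and $(A_3')$. Suppose that, for the radius $R_0$, there are $m^*$ and $A^*\in\mathcal P_{m^*}$ with*

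$$\|A^*\|\le\beta_{m^*}R_0,\qquad A^*[x]\in M(x)\cap B_{R_0/2}\quad\forall x\in X.$$

*Then there is no restart, $m\le m^*$ throughout, and $\{z^j\}$ is infinite and relatively compact in norm. All its cluster points solve (QEP). It converges strongly if $m^*=0$ or if the solution is unique.*

*If moreover $G$ is $L$-Lipschitz for $d^H$ on $C_{R_0}$ and $\Lambda:=\max\{1,4L\}$, then the $6\varepsilon_j$-solution $z^j$ is output within*

$$(m^*+1)\Big(2+\frac{648\,\beta_{m^*}^2R_0^2\Lambda^2}{\varepsilon_j^2}\Big)+j+\log_2\Lambda\tag{12}$$

*iterations.*

*Proof.* By Lemma 10 there is no restart and $A^*$ satisfies all cuts. Hence $m\le m^*$. The argument of Theorem 13, with the given $A^*$ replacing Lemma 12, shows that $\{z^j\}$ is infinite.

By Lemma 11 the models converge to some $\bar A$. From (4) and Lemma 10(iii) we get $\|\bar A[z^j]-z^j\|\to0$. The operator $\bar A$ is compact and $\{\varphi_m(z^j)\}$ is bounded, so $\{z^j\}$ is relatively compact. If $m^*=0$, then $\bar A[\cdot]$ is constant and $\{z^j\}$ converges.

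Let $z^j\to\bar x$ along a subsequence. The derivation of $\bar x\in T(\bar x)$ and of (11) now needs only $(A_3')$. Put $\xi^j=P_{G(\bar x)}(u^j)$, so that $\|\xi^j-u^j\|\to0$. For $z\in T(\bar x)$,

$$f(\bar x,z)\ge\liminf_j\langle\xi^j,z-\bar x\rangle=\liminf_j\langle u^j,z-z^j\rangle\ge0.$$

So $\bar x$ is a solution. If the solution is unique, relative compactness gives convergence.

In the Lipschitz case, action (a) requires $\lambda L\|x-y\|>\|x-y\|/2$, so $\lambda L>1/2$. Thus $\lambda\ge1/\Lambda$ always, and there are at most $\log_2\Lambda$ halvings. Up to the output of $z^j$ we have $\delta\ge\varepsilon_j/(9\Lambda)$. By Lemma 11, each of the at most $m^*+1$ degrees contributes at most $1+648\beta_{m^*}^2R_0^2\Lambda^2/\varepsilon_j^2$ cuts. Adding at most $m^*$ degree increases and $j+1$ outputs gives (12). □

**Example 17** Let $C\subset B_{R_0/2}\subset\mathbb R^n$ and $f(x,y)=\langle a,y-x\rangle$. Suppose that $T$ satisfies $(A_3')$ and has the form

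$$T(x)=c+Ex+K(x)\subset C,\qquad0\in K(x)\subset\{y\mid\langle a,y\rangle\ge0\},$$

where $c$, $E$ and $K$ are unknown. The sets $T(x)$ may be pairwise disjoint, but $c+Ex\in M(x)$. If $\beta_1^2\ge1+2\|E\|_{HS}^2$, Theorem 16 applies with $m^*=1$. By Remark 7(ii), an $\varepsilon$-solution is then found with $O(\varepsilon^{-2})$ convex quadratic programs and $O(\varepsilon^{-3})$ projections, with no Brouwer search.

## 4 Worst-case examples

We consider *deterministic methods* of the following kind. The method knows $C$, $f$ and $G$. At step $k\ge1$ it chooses $x^k\in C$, is told the whole set $T(x^k)$, and returns a point $z^k$. Its choices depend only on the information received. A method that makes several queries between outputs is included by repeating its last output. We use resisting oracles in the sense of [22].

The first two examples share a construction. Let $J_0=(0,1/2)$. At step $k$ the query determines a number $t_k$. We choose a nonempty open interval $J_k$, at most half as long as $J_{k-1}$, with closure in $J_{k-1}\setminus\{t_k\}$. These intervals have exactly one common point $t^*$.

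To build a function on $[0,1/2]$, we prescribe its values at the endpoints of each $J_k$ and interpolate affinely on the two components of $\overline{J_{k-1}}\setminus J_k$. The values for $J_k$ may depend on $z^1,\dots,z^{k-1}$. Since $t_k\notin J_k$, query $k$ can be answered at once, and the answer never changes. If the prescribed values converge, their limit extends the function continuously to $t^*$.

### 4.1 Weak cluster points cannot be replaced by strong ones

**Proposition 18** *For every deterministic method there is a problem satisfying $(A_1)$–$(A_3)$, with $C$ bounded, $f$ linear and a unique solution $p$, such that $\limsup_k\|z^k-p\|\ge1/2$.*

*Proof.* Let $B$ be the unit ball of $\ell^2$, let $\{\mathbf e_n\}$ be the standard basis, and define the compact injective operator $Q$ by $Q\mathbf e_n=\mathbf e_n/n$. On $C=[0,1/2]\times[0,2]\times B$ put $f((t,s,w),(t',s',w'))=s'-s$, $G\equiv\{(0,1,0)\}$ and

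$$T(t,s,w)=\{(h(t),s',w')\in C\mid\|Qw'-a(t)\|\le s'\},$$

where $h:[0,1/2]\to[0,1/2]$ and $a:[0,1/2]\to Q(B)$ are continuous.

Assumptions $(A_1)$ and $(A_2)$ are clear, and (C1) follows from the compactness of $Q$. For (C2), if $t^n\to t$, approximate $(h(t),s',w')$ by

$$\big(h(t^n),\ \max\{s',\|Qw'-a(t^n)\|\},\ w'\big).$$

The solutions are the points $(t,0,w)\in C$ with $h(t)=t$ and $Qw=a(t)$.

Let $t_k$ be the first coordinate of $x^k$. Let $h$ exchange the two endpoints of each $J_k$. Then $h$ is decreasing, and $t^*$ is its only fixed point. Let $a=Q\mathbf e_{n_k}$ at both endpoints of $J_k$, where $n_0=n_1=1$. Put $n_{k+1}=n_k+1$ if the last component of $z^k$ is within $1/2$ of $\mathbf e_{n_k}$, and $n_{k+1}=n_k$ otherwise.

If $n_k=n$ for all large $k$, then $p=(t^*,0,\mathbf e_n)$, and eventually $\|z^k-p\|>1/2$. Otherwise $Q\mathbf e_{n_k}\to0$ and $p=(t^*,0,0)$. In this case the last component of $z^k$ has norm at least $1/2$ infinitely often. □

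### 4.2 Condition (3) cannot be replaced by solvability

**Proposition 19** *Let $C=\mathbb R$ and $f=0$. For every deterministic method there is a continuous single-valued $T$ such that (QEP) has a unique solution, but $\{z^k\}$ is unbounded or has a cluster point that is not a solution.*

*Proof.* We take $T(x)=\{x+r(x)\}$, so the solutions are the zeros of $r$. Let $t_k$ be the fractional part of $x^k$. Put $r=1$ outside $\bigcup_{n\ge0}(n+J_0)$. For each integer $n\ge0$, build $t\mapsto r(n+t)$ by prescribing the current value of a number $c(n)$ at both endpoints of $J_k$.

Initially all $c(n)$ equal $1$, and a counter $N$ equals $1$. If $z^k\le3/4$, halve $c(N)$. Otherwise halve $c(0)$ and increase $N$ by one. Each $c(n)$ converges, so $r$ is continuous.

If $z^k\le3/4$ for all large $k$, the only zero of $r$ is $N+t^*>1$, with $N$ the final value of the counter. Otherwise the only zero is $t^*<1/2$, while $z^k>3/4$ infinitely often. In neither case does $\{z^k\}$ converge to the solution, which in $\mathbb R$ is equivalent to the assertion. □

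### 4.3 The order $\varepsilon^{-2}$ in (12) is optimal

**Proposition 20** *Let $C$ be the unit ball of $\ell^2$, $f=0$ and $G\equiv\{0\}$. For every deterministic method and every $N\ge1$, there is an M-continuous $T$ with $S^*\neq\emptyset$ such that none of $x^1,\dots,x^N$ is an $\varepsilon$-solution for $\varepsilon<N^{-1/2}$.*

*Proof.* A repeated query receives its earlier answer, so we may assume that the queries are distinct. Choose a unit vector $a_k$ orthogonal to $x^k,a_1,\dots,a_{k-1}$, and answer with

$$D_k=\{y\in C\mid\langle a_k,y\rangle\ge N^{-1/2}\}.$$

Then $\operatorname{dist}(x^k,D_k)\ge N^{-1/2}$, and $p=N^{-1/2}\sum_{k\le N}a_k$ lies in every $D_k$.

Take a weakly continuous partition of unity $\psi_1,\dots,\psi_N$ on $C$ with $\psi_k(x^k)=1$, and put $T(x)=\sum_k\psi_k(x)D_k$. These sets are convex and weakly compact, contain $p$, and agree with the answers. Finally,

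$$d^H(T(x),T(x'))\le\sum_k|\psi_k(x)-\psi_k(x')|,$$

so $T$ is M-continuous. □

Theorem 16 applies to these problems with $m^*=0$, $R_0=2$ and $\Lambda=1$, so (12) matches this lower bound up to a constant factor.
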